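# Model order reduction from the ARX estimate alone: efficiency and lower bounds

Claude

*Autonomous unpublished manuscript*

**Abstract.** A high order ARX estimate can be reduced to an asymptotically efficient plant model, but existing methods also need the data, the covariance of the estimate, or the input spectrum. The Model Order Reduction Steiglitz-McBride method discards the output and keeps the input. We ask what happens when the input is discarded too. The system is stable and scalar, and the ARX order $n$ grows faster than $\log N$ and slower than $N^{1/4}$. For each fixed positive rational excitation spectrum, nothing is lost to first order. Three least squares steps on the ARX coefficients attain the prediction error covariance in open loop, and its counterpart for an infinite order noise model under stable linear feedback. We then prove two lower bounds for all functions of the ARX estimate, with Gaussian open loop data. If the input filter decays as $\lambda^k$ and $n^{16}\le N$, the minimax relative excess risk under truncated quadratic loss is asymptotic to $\log n/(2n\log(1/\lambda))$, and our method attains it. If the spectrum is only known to lie between $1$ and a large $\kappa$, every estimator loses a factor of at least $c\kappa^{1/6}$ in the worst case.

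## 1 Introduction

The prediction error method (PEM) sets the standard of accuracy in system identification [1], at the price of a non-convex search. One way around the search is to estimate an ARX model of high order and then reduce it. This is justified by the asymptotic sufficiency of the ARX estimate together with its covariance [2].

All the efficient reduction methods that we know use more than the ARX coefficients. The maximum likelihood reduction of [2], indirect PEM [3] and weighted null-space fitting [4, 5] use their covariance. ASYM [6] uses the input or its spectrum. BJSM [7] and the recent sequentially decoupling method [8] return to both measured signals.

Everitt, Galrinho and Hjalmarsson [9] showed that BJSM improves when the measured output is dropped. Their Model Order Reduction Steiglitz-McBride method (MORSM) is efficient in open loop after one iteration. They remark that the ARX estimate by itself should, in principle, be enough. However, their sufficiency argument includes the covariance, and MORSM filters the recorded input. The remark is therefore left unproved. It matters whenever a model is stored or passed on without the experiment behind it.

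We show in what sense the remark is true, under the assumptions of Sections 2 and 3. First, we construct a variant of MORSM that sees only the ARX coefficients. For each fixed system and excitation it has the open loop accuracy of MORSM and the closed loop accuracy of [5], and it estimates its own covariance. Second, for Gaussian open loop data, exponentially decaying input filters and $n^{16}\le N$, we find the second order price of discarding the input, with its exact constant. Third, again for Gaussian open loop data, we show that uniform efficiency is impossible without regularity of the spectrum. The loss grows at least as the sixth root of the dynamic range.

Several ingredients have precedents. The error of a high order estimate is known to have variance inversely proportional to the input spectrum [10]. We use this in reverse, which turns the reduction into the fitting of a transient in unknown autoregressive noise, as in [11]. The second order price resembles Akaike's final prediction error [12]. Related results are the risk expansions for generalized least squares in [13] and the minimax rates for autoregressive approximation in [14]. Our lower bound for this price adapts the van Trees inequality [15]. The idea of hiding a few precise observations among many imprecise ones comes from mean estimation with unknown variances [16, 17]. In our setting the observations are dependent, and the hiding must be done by a bounded input spectrum.

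## 2 Preliminaries

We identify a filter $X(q)=\sum_kX_kq^{-k}$ with its coefficient sequence, and write $\langle X,Y\rangle=\sum_kX_kY_k^\top$. The $\ell^2$ norm is $\|X\|$, the $\ell^1$ norm is $\|X\|_1$, and $\|X\|_\infty$ is the maximum modulus on the unit circle. The operator $P_n$ keeps lags $1,\dots,n$. For vectors, $\|h\|_M^2=h^\top Mh$.

**Assumption 2.1 (True system).** The scalar signals satisfy
$$y_t=G^\circ(q)u_t+H^\circ(q)e_t,$$
where $G^\circ=G(q,\theta_\circ)$,
$$G(q,\theta)=\frac{L(q,\theta)}{F(q,\theta)}=\frac{l_1q^{-1}+\dots+l_mq^{-m}}{1+f_1q^{-1}+\dots+f_mq^{-m}},$$
and $\theta=[f_1\dots f_m\ l_1\dots l_m]^\top$. The polynomials $L^\circ$ and $F^\circ$ are coprime, $F^\circ$ is stable, and $(f_m^\circ,l_m^\circ)\ne0$. The filter $H^\circ$ is rational, monic, stable and inversely stable.

**Assumption 2.2 (Input).** The input is $u_t=F_u(q)w_t-K(q)y_t$. The filters $F_u$, $1/F_u$, $K$ and $1/(1+KG^\circ)$ are rational, causal and stable. All signals are stationary.

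Open loop corresponds to $K=0$. We write $W=F_u/(1+KG^\circ)$ and $\Phi=|W|^2$. Thus $\Phi$ is the part of the input spectrum due to $w$.

**Assumption 2.3 (Noise).** The sequences $\{w_t\}$ and $\{e_t\}$ are mutually independent. Each is i.i.d. with zero mean, unit variance and finite fourth moment.

Unit noise variance is only a normalization, because a common scaling of $u$ and $y$ leaves the ARX estimate unchanged.

## 3 Model Reduction

### 3.1 High order ARX model

For $\eta=[a_1\dots a_n\ b_1\dots b_n]^\top$, let $A(q,\eta)=1+\sum a_kq^{-k}$ and $B(q,\eta)=\sum b_kq^{-k}$. With $\varphi_t=[-y_{t-1}\dots-y_{t-n}\ \ u_{t-1}\dots u_{t-n}]^\top$, the least squares estimate is
$$\hat\eta=R_N^{-1}\frac1N\sum_{t=1}^N\varphi_ty_t,\qquad R_N=\frac1N\sum_{t=1}^N\varphi_t\varphi_t^\top .$$
Its polynomials are denoted by $\hat A$ and $\hat B$. It estimates the vector $\eta^n$ of coefficients at lags $1,\dots,n$ of $A^\circ=1/H^\circ$ and $B^\circ=G^\circ/H^\circ$.

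**Assumption 3.1 (Model order).** As $N\to\infty$, $n/\log N\to\infty$ and $n^4/N\to0$.

### 3.2 The benchmark and MORSM

With $\Gamma_m=[q^{-1}\dots q^{-m}]^\top$, define
$$\psi=A^\circ\frac{\partial G}{\partial\theta}\Big|_{\theta_\circ}=\frac1{F^\circ}\begin{bmatrix}-B^\circ\Gamma_m\\A^\circ\Gamma_m\end{bmatrix},\qquad M=\langle W\psi,W\psi\rangle .$$
By Assumption 2.1 the entries of $\psi$ are linearly independent, so $M\succ0$. In open loop, $M^{-1}$ is the asymptotic covariance of PEM, and the Cramér-Rao bound for Gaussian noise [1]. In closed loop, it is the covariance of PEM with a noise model of infinite order [5, 18].

An iteration of MORSM from a previous estimate $\theta'$ minimizes
$$\sum_t\left[\frac{F(q,\theta)\hat B-L(q,\theta)\hat A}{F(q,\theta')}\,u_t\right]^2 .\tag{1}$$
The initial estimate uses the denominator $1$. The role of the input in (1) is to supply the frequency weighting.

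## 4 Model Order Reduction without the Data

The weighting can be recovered from $\hat\eta$. The filter $\hat B-G^\circ\hat A$ consists of estimation error only. Read as a time series in the lag index, its first $n$ coefficients behave like white noise of variance $1/N$ passed through $1/W$. An autoregression fitted to them therefore estimates $W$ up to scale.

Given an integer $p$, the method has three least squares steps.

1. Let $\hat\theta^0$ minimize $\|F(q,\theta)\hat B-L(q,\theta)\hat A\|^2$.
2. Let $d=\hat B-G(q,\hat\theta^0)\hat A$. Among monic polynomials in $q^{-1}$ of degree at most $p$, let $\hat W$ minimize $n^{-1}\|P_n(\hat Wd)\|^2$. Call the minimum $\hat\sigma^2$.
3. Let $\hat\theta$ minimize
$$\left\|\hat W\,\frac{F(q,\theta)\hat B-L(q,\theta)\hat A}{F(q,\hat\theta^0)}\right\|^2 .$$

Let $\hat P$ be $\hat\sigma^2$ times the inverse of the normal matrix in Step 3. If a normal matrix is singular or $F(q,\hat\theta^0)$ is unstable, the outputs are set to zero.

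Step 3 is (1) with the coefficient sequence of $\hat W$ as an artificial input. The method does not use $N$, the noise variance or the controller, and it need not know whether there was feedback.

## 5 Asymptotic Properties

### 5.1 A fixed experiment

**Theorem 5.1.** Let Assumptions 2.1–2.3 and 3.1 hold, and let $p\to\infty$ with $p^2/n\to0$. Then
$$\sqrt N(\hat\theta-\theta_\circ)=M^{-1}\frac1{\sqrt N}\sum_{t=1}^N[W(q)\psi(q)w_t]\,e_t+o_P(1),$$
which converges in distribution to $\mathcal N(0,M^{-1})$. Moreover, $N\hat P\to M^{-1}$ in probability.

*Proof.* See Appendix B.

In particular, the $2n$ coefficients alone give confidence ellipsoids with asymptotically exact coverage.

### 5.2 Lower bounds

In this subsection $K=0$, the sequences $w$ and $e$ are Gaussian, and $H^\circ$ is fixed. Let $\mathcal B$ be a closed ball centered at $\theta_\circ$ on which Assumption 2.1 holds. For a class $\mathcal W$ of input filters, define
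$$r_N(\tilde\theta,\mathcal W)=\sup_{\theta\in\mathcal B,\,W\in\mathcal W}\mathrm E\min\Big\{n,\ \frac N{2m}\|\tilde\theta-\theta\|^2_{M(\theta,W)}\Big\}.$$
The Cramér-Rao bound corresponds to the value $1$. The truncation at $n$ guards against rare ill-conditioned samples, and lower bounds remain valid without it.

Let $r_N^*(\mathcal W)$ be the infimum of the risk over all measurable functions $\tilde\theta$ of $\hat\eta$. These functions may depend on $N$, $H^\circ$, $\mathcal B$ and $\mathcal W$. We consider two classes of filters satisfying Assumption 2.2:

- For fixed $0<\lambda<1<C_0$, the class $\mathcal W_\lambda$ requires $|W_k|\le C_0\lambda^k$ for all $k$, and $|W(z)|\ge1/C_0$ for $|z|\ge1$.
- The class $\mathcal V_\kappa$ requires $1\le\Phi\le\kappa$.

**Proposition 5.1.** Let Assumption 3.1 hold with $n^{16}\le N$. Step 3 with the true $W$ in place of $\hat W$ has risk at most $1+O(1/n)$ on either class. With $\hat W=1$, it has risk at most $\kappa+o(1)$ on $\mathcal V_\kappa$.

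*Proof.* See Appendix C.1.

The losses below are therefore caused by not knowing the input spectrum.

**Theorem 5.2.** Let Assumption 3.1 hold with $n^{16}\le N$, and let $p_*=\log n/(2\log(1/\lambda))$. For Gaussian open loop data,
$$r_N^*(\mathcal W_\lambda)=1+(1+o(1))\frac{p_*}n .$$
The method of Section 4 attains this risk with $p=\lceil p_*+\sqrt{\log n}\,\rceil$.

*Proof.* See Appendices C.2 and C.3.

The excess depends on the ARX order and not on the sample size, since $n$ is the number of errors from which the weighting can be learned.

**Theorem 5.3.** Let Assumption 3.1 hold. For Gaussian open loop data, there are $c,\kappa_0>0$, depending only on $\theta_\circ$ and $H^\circ$, such that
$$\liminf_{N\to\infty}r_N^*(\mathcal V_\kappa)\ge c\,\kappa^{1/6}\qquad\text{for all }\kappa\ge\kappa_0 .$$
The bound already holds for FIR input filters of order $O(n)$.

*Proof.* See Appendix D.

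The unfavorable spectra depend on $n$, so there is no conflict with Theorem 5.1. They have narrow peaks at random frequencies. At each peak, the error of the ARX model nearly vanishes. That error also has many accidental near-zeros on the unit circle, and these conceal the informative ones.

## 6 Conclusion

For a fixed experiment satisfying our assumptions, MORSM can give up the input as well as the output with no first order loss. For Gaussian open loop data, Theorem 5.2 gives the exact second order price over exponentially decaying filters. Theorem 5.3 shows that, over bounded spectra, the ARX estimate alone can be worse than the Cramér-Rao bound by an arbitrarily large factor as the dynamic range grows.

We have not closed the gap between $\kappa^{1/6}$ and the upper bound $\kappa$, nor optimized the condition $n^{16}\le N$. Finite sample performance has not been studied.

## Appendix A. Auxiliary lemmas

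Constants $c,C>0$ and $\rho<1$ may change from line to line. By Assumption 3.1, $\rho^n$ decays faster than every power of $N$.

Let $R=\mathrm E\varphi_t\varphi_t^\top$. The map from $(w,e)$ to $(y,u)$ is stable and has the causal stable inverse
$$w=(u+Ky)/F_u,\qquad e=A^\circ y-B^\circ u .$$
Hence $cI\preceq R\preceq CI$. Define
$$J\eta=B(q,\eta)-G^\circ[A(q,\eta)-1],$$
$$s=\frac1{\sqrt N}\sum_{t=1}^N\varphi_te_t,\qquad Z=R^{-1}s,\qquad X=JZ,\qquad \xi_k=\frac1{\sqrt N}\sum_{t=1}^Nw_{t-k}e_t\quad(k\ge1),$$
and set $\xi_k=0$ for $k\le0$. Then $\operatorname{Cov}Z=R^{-1}$, and $\Sigma:=\operatorname{Cov}X\preceq CI$.

**Lemma A.1.** Under Assumptions 2.1–2.3 and 3.1:

(i) $\|\sqrt N(\hat\eta-\eta^n)-Z\|=o_P(1)$.

(ii) $WX=P_n\xi+\gamma$, where $\mathrm E\gamma_k^2\le C\rho^{|n-k|}$.

*Proof.* Write $y_t=\varphi_t^\top\eta^n+e_t+v_t$, where the truncation error satisfies $\mathrm Ev_t^2\le C\rho^n$. The entries of $R_N-R$ have variance $O(1/N)$, and $\mathrm E\|s\|^2\le Cn$. The difference in (i) is therefore $O_P(n^{3/2}/\sqrt N)$.

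For (ii), let $U\eta$ be the sequence of coefficients of $\varphi_t^\top\eta$ on the past values of $w$ and $e$. Then $U^\top U=R$, and the $w$-part of $U\eta$ is $WJ\eta$. Also $s=U^\top\zeta$, where $\zeta$ has identity covariance and its $w$-part is $\xi$. Thus $UZ=\Pi\zeta$, where $\Pi$ is the orthogonal projection on the range of $U$.

Let $\iota_k$ be the unit vector representing $w_{t-k}$. For $k\le n$, truncating $w=(u+Ky)/F_u$ gives $\|\iota_k-\Pi\iota_k\|\le C\rho^{n-k}$. For $k>n$, we have $\|\Pi\iota_k\|\le C\|U^\top\iota_k\|\le C\rho^{k-n}$. ∎

For a filter $V$ with $c\le|V|\le C$ on the unit circle, let
$$\Lambda_Vx=\langle V\psi,V\psi\rangle^{-1}\langle V\psi,Vx\rangle .$$
This map is bounded on $\ell^2$, is Lipschitz in $V$ for the norm $\|\cdot\|_\infty$, and satisfies $\Lambda_V(\psi^\top h)=h$.

**Lemma A.2.** Let $z=\sqrt N(\hat\eta-\eta^n)$, and suppose that $\epsilon=(1+\|z\|)/\sqrt N$ is sufficiently small. Let Step 3 use a nonzero multiple of such a $V$. Up to errors of norm $O(\sqrt N\epsilon^2)$,
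$$\sqrt N\,d=Jz-\psi^\top\Lambda_{F^\circ}Jz,\qquad \sqrt N(\hat\theta-\theta_\circ)=\Lambda_VJz .$$
With weight $V$, the normal matrix of Step 3 is $\langle V\psi,V\psi\rangle+O(\epsilon)$.

*Proof.* Let $\Delta=\hat B-G^\circ\hat A=Jz/\sqrt N+O(\rho^n)$. We have the identity
$$F(q,\theta)\hat B-L(q,\theta)\hat A=F^\circ\Delta-(\theta-\theta_\circ)^\top\begin{bmatrix}-\hat B\Gamma_m\\ \hat A\Gamma_m\end{bmatrix}.$$
The last vector equals $F^\circ\psi+O(\epsilon)$ in $\ell^2$, and $\|\Delta\|=O(\epsilon)$. The normal equations of Step 1 give $\hat\theta^0-\theta_\circ=\Lambda_{F^\circ}\Delta+O(\epsilon^2)$. A Taylor expansion then gives $d=\Delta-\psi^\top(\hat\theta^0-\theta_\circ)+O(\epsilon^2)$. Finally, $\|VF^\circ/F(q,\hat\theta^0)-V\|_\infty=O(\epsilon)$, so the same identity gives the claims for Step 3. ∎

A lower bound for arbitrary functions of $\hat\eta$ needs an approximation in total variation.

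**Lemma A.3.** Let the data be Gaussian and open loop, with $\theta\in\mathcal B$ and $c\le\Phi\le C$. Under Assumption 3.1, the total variation distance between the law of $\sqrt N(\hat\eta-\eta^n)$ and $\mathcal N(0,R^{-1})$ is $O((n^4/N)^{1/6})$, uniformly in $\theta$ and $\Phi$.

*Proof.* Put $\beta=n^2/\sqrt N$ and $a=\beta^{-1/6}$. Let $\mathsf X$ have rows $\varphi_t^\top/\sqrt N$. Regard $e$ and $v$ as vectors indexed by $t=1,\dots,N$.

*A perturbation of the noise.* For $h\in\mathbb R^{2n}$, replace $e$ by $e+\mathsf Xh$, keeping $u$ and the earlier noise fixed. This map is triangular with unit Jacobian. The Kullback-Leibler divergence of the new law from the old one is therefore
$$\tfrac12\mathrm E(\|e+\mathsf Xh\|^2-\|e\|^2)=\tfrac12h^\top Rh .$$
By Pinsker's inequality, the law of the data moves by at most $C\|h\|$ in total variation.

The output changes by $H^\circ\mathsf Xh$. So the regressor matrix becomes $\mathsf X_h=\mathsf X+D(h)$, where $D$ is linear and
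$$\|D(h)\|\le C\sqrt{n/N}\,\|\mathsf X\|\|h\| .$$
The truncation error becomes an affine function $v(h)$ with slope $O(\rho^n\|\mathsf X\|)$. The normalized ARX error becomes
$$f(h)=(\mathsf X_h^\top\mathsf X_h)^{-1}\mathsf X_h^\top(e+\mathsf Xh+v(h)).$$

Write $D(h)^\top e=\mathsf Bh$. The entries of $\mathsf B$ are martingale averages with variance $O(1/N)$. The entries of $R_N-R$ also have variance $O(1/N)$, uniformly, because the data are Gaussian with bounded spectra. Outside an event of probability $C/a^2$, we thus have
$$\|R_N-R\|+\|\mathsf B\|\le an/\sqrt N,\qquad\|s\|\le a\sqrt n,\qquad\|v\|\le a/\sqrt N .$$
On this event, for $\|h\|\le1$, the matrix $\mathsf X_h^\top\mathsf X_h$ has derivative $O(\sqrt{n/N})$. The vector $\mathsf X_h^\top(e+\mathsf Xh+v(h))$ has norm $O(a\sqrt n)$ and derivative $R_N+O(an/\sqrt N)$. Consequently,
$$\|f(0)-Z\|\le Ca^2n^{3/2}/\sqrt N,\qquad\|f'(h)-I\|\le Can/\sqrt N .\tag{A.1}$$

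*A Wasserstein bound.* We use [19, Theorem 6.1.1]. If $s$ is a vector of $k$ centered Gaussian quadratic forms with covariance $R\succ0$, its 1-Wasserstein distance from $\mathcal N(0,R)$ is at most
$$\sqrt k\,\|R^{-1}\|\|R\|^{1/2}\Big[\sum_{i,j}\operatorname{Var}\big(\tfrac12\nabla s_i^\top\nabla s_j\big)\Big]^{1/2}.$$
Our forms have operator norm $O(N^{-1/2})$ and Hilbert-Schmidt norm $O(1)$, so each variance is $O(1/N)$. Hence $Z$ is within Wasserstein distance $Cn^{3/2}/\sqrt N$ of $Z^*\sim\mathcal N(0,R^{-1})$.

*Smoothing.* Take an independent $h\sim\mathcal N(0,\epsilon^2I)$ with $\epsilon=a^{-2}n^{-1/2}$. We bound the total variation distance between consecutive members of
$$f(0),\quad f(h),\quad f(0)+h,\quad Z+h,\quad Z^*+h,\quad Z^* .$$
The first and last distances are at most $C\,\mathrm E\|h\|\le C/a^2$.

For the second, condition on data satisfying (A.1). The ball $\|h\|\le1/a$ has probability at least $1-2/a^2$. On it, $T(h)=f(h)-f(0)$ is injective, and the density $\phi$ of $h$ satisfies
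$$\phi(T(h))\,|\det T'(h)|\ge(1-Ca^3\beta)\,\phi(h).$$
A change of variables bounds the second distance by $C(a^{-2}+a^3\beta)$.

Shifting $h$ by a vector $x$ changes its law by at most $\|x\|/\epsilon$. So the third distance is at most $C(a^{-2}+a^4\beta)$, and the fourth is at most $Ca^2\beta$. The sum is $O(\beta^{1/3})$. ∎

## Appendix B. Proof of Theorem 5.1

By Lemma A.1, the remainders in Lemma A.2 are $o_P(1)$, and $\Lambda_{F^\circ}X=O_P(1)$. Let $Y=W^{-1}\xi$. By causality,
$$x:=\sqrt NP_nd=P_nY+\varrho,\qquad\|\varrho\|=O_P(1).$$

Let $W^{(p)}$ be $W$ truncated at lag $p$. Write $\hat V:=W_0\hat W=W^{(p)}+\delta$, and identify $\delta$ with its $p$ coefficients. With $\mathbf x_k=[x_{k-1}\dots x_{k-p}]^\top$, Step 2 gives
$$\delta=-\Big[\frac1n\sum_{k=1}^n\mathbf x_k\mathbf x_k^\top\Big]^{-1}\frac1n\sum_{k=1}^n\mathbf x_k\big[\xi+W^{(p)}\varrho-(W-W^{(p)})Y\big]_k .\tag{B.1}$$

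Every fourth moment of $\xi$ is within $O(1/N)$ of its value for standard Gaussian white noise. Indeed, after the factors $e_t$ have been paired, only $O(N)$ of the $N^2$ pairs of times have overlapping indices. Therefore
$$\operatorname{Var}\sum_{k\le n}\xi_{k-i}\xi_{k-j}\le Cn\qquad\text{for all }i,j\ge0 .$$
Define $\mathbf Y_k$ like $\mathbf x_k$, and let $T_Y\succeq cI$ be the $p\times p$ Toeplitz matrix with symbol $1/\Phi$. Since $1/W$ decays exponentially and $p/n\le n^{-1/2}$, the entries of
$$\frac1n\sum_k\mathbf Y_k\mathbf Y_k^\top-T_Y\qquad\text{and}\qquad\frac1n\sum_k\mathbf Y_k\xi_k$$
are $O(n^{-1/2})$ in $L^2$. By Cauchy-Schwarz, $\varrho$ changes the entries of the averages in (B.1) by $O_P(n^{-1/2})$, uniformly. The tail of $W$ changes those of the second average by $O_P(\rho^p)$. It follows that
$$\|\hat V-W\|=O_P\big(\sqrt p\,(n^{-1/2}+\rho^p)\big)=o_P(p^{-1/2}),\qquad\|\hat V-W\|_\infty=o_P(1).$$

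Let $\hat\Phi=|\hat V|^2$, so that $\|\hat\Phi-\Phi\|=o_P(p^{-1/2})$. We have
$$\langle\hat V\psi,\hat VX\rangle-\langle W\psi,WX\rangle=\sum_{j\in\mathbb Z}(\hat\Phi_j-\Phi_j)\langle q^{-j}\psi,X\rangle .$$
The inner products on the right have bounded second moments. The terms with $|j|\le p$ sum to $o_P(1)$ by Cauchy-Schwarz. The others have $\hat\Phi_j=0$ and sum to $O_P(\rho^p)$. Lemmas A.1 and A.2 now give
$$\sqrt N(\hat\theta-\theta_\circ)=M^{-1}\langle W\psi,\xi\rangle+o_P(1).$$
This is the stated expansion. Normality follows from the central limit theorem for stationary ergodic martingale differences.

Finally, $\hat P$ is unchanged when $\hat W$ is rescaled to $\hat V$. With this scaling, $N\hat\sigma^2=n^{-1}\|P_n(\hat Vx)\|^2\to1$ and the normal matrix tends to $M$, both in probability. ∎

## Appendix C. Proofs of Proposition 5.1 and Theorem 5.2

### C.1 The Gaussian model

When $n^{16}\le N$, Lemma A.3 allows us to replace $\sqrt N(\hat\eta-\eta^n)$ by $Z\sim\mathcal N(0,R^{-1})$. This changes the risk by $O(1/n)$. We realize $Z$ as $R^{-1}U^\top\zeta$ with $\zeta$ standard Gaussian.

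On $\mathcal W_\lambda$, the derivative of $W$ is uniformly bounded near the unit circle. Hence $|W(z)|\ge1/(2C_0)$ on a fixed region $|z|\ge\rho$, and $1/W$ decays exponentially, uniformly over the class. So Lemma A.1(ii) holds uniformly on $\mathcal W_\lambda$, now with i.i.d. Gaussian $\xi_k$.

We write $O^*(b)$ for a quantity bounded by $b(\log n)^C$ outside an event of probability $O(n^{-3})$, uniformly over the class. A Gaussian polynomial of degree at most two is $O^*$ of its $L^2$ norm, simultaneously for polynomially many such polynomials. In particular $\|Z\|=O^*(\sqrt n)$, and the remainders in Lemma A.2 are $O^*(n^{-7})$.

In open loop,
$$\eta^\top R\eta=\|WJ\eta\|^2+\|H^\circ[A(q,\eta)-1]\|^2 .\tag{C.1}$$
Also $\operatorname{Var}\langle x,X\rangle=\max_\eta[2\langle x,J\eta\rangle-\eta^\top R\eta]$. Restricting $\eta$ to $A(q,\eta)=1$ gives a lower bound, and dropping the last term of (C.1) gives an upper bound. With $P_J$ the orthogonal projection on the range of $J$,
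$$\frac{P_n}{\sup\Phi}\preceq\Sigma\preceq\frac{P_J}{\inf\Phi},\qquad\operatorname{Cov}(WX)\preceq I .\tag{C.2}$$

It follows that $\operatorname{Cov}(\Lambda_WX)\preceq M^{-1}$. On $\mathcal V_\kappa$ we also have $\operatorname{Cov}(\Lambda_1X)\preceq\langle\psi,\psi\rangle^{-1}\preceq\kappa M^{-1}$. Together with Lemma A.2, this proves Proposition 5.1. ∎

For later use, let $\Psi=\partial\eta^n/\partial\theta^\top$ and $\psi_n=P_n\psi$, so that $J\Psi h=\psi_n^\top h$. Define
$$M_n=\Psi^\top R\Psi=M+O(\rho^n),\qquad\Theta=M_n^{-1}\Psi^\top RZ=M_n^{-1}\langle W\psi_n,WX\rangle .$$
Then $\Theta\sim\mathcal N(0,M_n^{-1})$ is independent of $X^\perp=X-\psi_n^\top\Theta$.

### C.2 Upper bound

*The estimated weight.* Let $\bar x=P_n(X^\perp-\psi^\top\Lambda_{F^\circ}X^\perp)$. By Lemmas A.1 and A.2,
$$\|\sqrt NP_nd-\bar x\|=O^*(n^{-7}),\qquad\bar x=P_nY+\varrho,\qquad\|\varrho\|_1=O^*(1).$$
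Let $\bar V$ be the result of Step 2 applied to $\bar x$, scaled to have leading coefficient $W_0$.

Since $\max_{k\le n}(|\xi_k|+|Y_k|)=O^*(1)$, the term $\varrho$ now changes the averages in (B.1) by only $O^*(1/n)$. The matrix in (B.1) is $T_Y+O^*(n^{-1/2})$, and $n^{-1}\sum_k\mathbf Y_k\xi_k=O^*(n^{-1/2})$.

Put $\ell=\lceil\log^2n\rceil$. Setting $\xi_1,\dots,\xi_\ell$ to zero changes the last average by $O^*(1/n)$. Let $\mathbf Y_k'$ be the regressors after this change. We obtain
$$\|\bar V-W-\delta_*\|_1=O^*(n^{-1}+\lambda^p),\qquad\delta_*=-T_Y^{-1}\frac1n\sum_{k=\ell+1}^n\mathbf Y_k'\xi_k .\tag{C.3}$$

The vector $\delta_*$ has mean zero and is independent of $\xi_1,\dots,\xi_\ell$. Its covariance is at most $T_Y^{-1}/n$. The inverse of a compression of a positive operator is at most the compression of its inverse. Hence $T_Y^{-1}$ is at most the Toeplitz matrix with symbol $\Phi$, and
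$$\mathrm E|\delta_*(e^{i\omega})|^2\le\frac1n\sum_{|j|<p}(p-|j|)\Phi_je^{ij\omega}\le\frac{p\,\Phi(\omega)+C}n .\tag{C.4}$$

*The risk.* Formula (B.1) also gives $\|\hat V-\bar V\|_\infty=O^*(n^{-7})$. Therefore
$$\sqrt N(\hat\theta-\theta)=\Theta+\Xi+O^*(n^{-6}),\qquad\Xi=\Lambda_{\bar V}X^\perp .$$
We set $\Xi=0$ if it is undefined or has norm above one. By (C.5) below, this has probability $O(n^{-3})$. As a function of $X^\perp$, the vector $\Xi$ is independent of $\Theta$.

We have $\sup_k|X_k^\perp|=O^*(1)$ and $\langle W\psi,WX^\perp\rangle=O^*(\rho^n)$. Expanding with (C.3) yields
$$\Xi=M^{-1}\sum_{j=1}^p\delta_{*j}(g_j+g_j')+O^*(n^{-1}+\lambda^p),\tag{C.5}$$
where
$$g_j=\langle q^{-j}\psi,WX^\perp\rangle,\qquad g_j'=\langle q^j(W/W^*)\psi,WX^\perp\rangle,\qquad W^*(q)=W(q^{-1}).$$
By the choice of $p$, the remainder in (C.5) is $o(n^{-1/2})$.

By Lemma A.1(ii) and exponential decay, $g_j$ and $g_j'$ are within $O(n^{-10})$ in $L^2$ of their conditional expectations given $\xi_1,\dots,\xi_\ell$. Replace them by these expectations. This makes them independent of $\delta_*$ and does not increase their joint covariance. By (C.2) and (C.4),
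$$\mathrm E\Big\|\sum_j\delta_{*j}g_j\Big\|_{M^{-1}}^2\le\frac1{2\pi}\int_{-\pi}^{\pi}\psi^*M^{-1}\psi\ \mathrm E|\delta_*|^2\,d\omega\le\frac{2mp+C}n .$$
Only the positive lags of $q^j(W/W^*)\psi$ contribute to $g_j'$, so $\mathrm E\|g_j'\|^2\le C\rho^j$. Thus $\sum_j\delta_{*j}g_j'$ is $O(n^{-1/2})$ in $L^2$.

We conclude that $\mathrm E\|\Xi\|_M^2\le(1+o(1))\,2mp/n$. By independence of $\Theta$ and $\Xi$, the risk is at most $1+(1+o(1))p_*/n$. ∎

### C.3 Lower bound

*The prior.* Now let $p=\lfloor p_*-\sqrt{\log n}\rfloor$ and $\epsilon=n^{-1/2}\log n$. Take
$$\Phi=1+\sum_{k=1}^pr_k(q^k+q^{-k}),$$
with independent $r_k$ of density $\epsilon^{-1}\cos^2(\pi r_k/2\epsilon)$ on $[-\epsilon,\epsilon]$. In the Banach algebra with norm $\sum_k|X_k|\lambda^{-|k|}$, the norm of $\Phi-1$ is $O(\epsilon\lambda^{-p})=o(1)$. The minimum phase factor $W$ is the exponential of the causal half of $\log\Phi$. So $W-1$ also has norm $o(1)$, and $W\in\mathcal W_\lambda$ for large $n$.

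Change the coordinates of $\theta$ linearly so that $\langle\psi,\psi\rangle=I$. Then $M_n=I+o(1)$. Let $\theta=\theta_\circ+h/\sqrt N$. Independently of $r$, give $h$ a product density $\pi_0$ of the same cosine form, with half-width $c\sqrt n$.

Let $\tilde h$ be any estimator of $h$. Replacing it by zero when its norm exceeds a large multiple of $c\sqrt n$ does not increase the loss. For small $c$, the truncation at $n$ is then inactive.

Freezing $R$ at $\theta_\circ$ and linearizing $\eta^n$ costs $O(n/\sqrt N)$ in total variation. So, up to $O(1/n)$ in risk, the observation is $x=\Psi h+Z$ and the loss is $\|\tilde h-h\|_{M_n}^2/2m$. Let $f(h,r,x)$ be the joint density.

*An information inequality.* Let $\chi_k=(q^k+q^{-k})\psi_n$. Let $Q$ project $\ell^2$ on the orthogonal complement of the entries of $\psi_n$. Define
$$\alpha_k=\langle\chi_k,QJx\rangle=\langle\chi_k,QX\rangle,\qquad D=\sum_{k=1}^p\alpha_k\,\partial_{r_k}\log f .$$
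The vectors $\alpha_k$ depend only on $x$. Integration by parts gives
$$\mathrm E(\tilde h-h)^\top\nabla_h\log f=2m,\qquad\mathrm E(\tilde h-h)^\top D=0,$$
$$\mathrm E\,\Theta^\top D=-\mathcal A,\qquad\mathcal A:=\sum_k\mathrm E\,\alpha_k^\top\partial_{r_k}\Theta .$$

We have $\nabla_h\log f=M_n\Theta+\nabla\log\pi_0$. The second term has mean zero and second moment $O(1/n)$, and it is independent of $(r,Z)$. For $T=\nabla_h\log f+tD$, take expectations in
$$\|\tilde h-h\|_{M_n}^2\ge2(\tilde h-h)^\top T-\|T\|^2_{M_n^{-1}} .$$
Optimizing over $t$ gives
$$\mathrm E\|\tilde h-h\|_{M_n}^2\ge2m+\frac{\mathcal A^2}{\mathrm E\|D\|^2_{M_n^{-1}}}-O(1/n).\tag{C.6}$$

*The numerator.* Differentiation gives $\partial_{r_k}\Theta=M_n^{-1}\langle\chi_k,X^\perp\rangle$. Since $\langle\chi_k,\psi_n\rangle=O(\rho^k)$, both $\alpha_k$ and $\langle\chi_k,X^\perp\rangle$ equal $\langle\chi_k,X\rangle+O(\rho^k)$ in $L^2$. The positive lag part of $\chi_k$ is $q^{-k}\psi_n+O(\rho^k)$. By (C.2), the covariance of $\langle\chi_k,X\rangle$ is $I+O(\rho^k)+o(1)$. Hence, uniformly in $r$,
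$$\mathcal A=2mp(1+o(1)),\qquad\sum_k\mathrm E[\|\alpha_k\|^2\mid r]=2mp(1+o(1)),$$
and each term of the last sum is bounded.

*The denominator.* Let $\alpha^i\in\mathbb R^p$ collect the $i$th entries of the $\alpha_k$. Both $f$ and $\nabla_rf$ vanish on the boundary of the support, so
$$\mathrm ED_i^2=\mathrm E\,(\alpha^i)^\top(-\nabla_r^2\log f)\,\alpha^i .$$
The prior contributes a nonnegative diagonal matrix whose entries have mean $\pi^2/\epsilon^2=o(n)$.

By (C.1), $R$ is affine in $r$. The contribution of the likelihood therefore does not depend on $x$. In a direction $b\in\mathbb R^p$ it equals $\frac12\operatorname{tr}(\Sigma T_b\Sigma T_b)$, where $T_b$ is the Toeplitz operator with symbol $\sum b_k(q^k+q^{-k})$.

The range of $J$ contains that of $P_n$. Its dimension is at most $n+m$, because $F^\circ J\eta$ has lags $1,\dots,n+m$. Each column of $T_b$ has squared norm at most $2\|b\|^2$, and $\|T_b\|^2\le4p\|b\|^2$. By (C.2),
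$$\tfrac12\operatorname{tr}(\Sigma T_b\Sigma T_b)\le(1+o(1))(n+2mp)\|b\|^2 .$$
Thus $\mathrm E\|D\|^2_{M_n^{-1}}\le2mpn(1+o(1))$. Inserting both estimates in (C.6) and dividing by $2m$ gives $1+(1-o(1))p_*/n$. ∎

## Appendix D. Proof of Theorem 5.3

Fix $\tau\ge1$ and put $\mu=\tau^{1/4}$. Constants in this appendix do not depend on $\tau$ or $n$, and $n$ is taken large for each $\tau$.

Fill $[\pi/3,2\pi/3]$ with cells $I_j$ of length $1/n$ whose centers are $D_0/n$ apart. Here $D_0$ is a large absolute constant. A *configuration* $S$ contains at most one frequency from each cell. Write $\eta[\omega]=n^{-1/2}(J\eta)(e^{i\omega})$. Let $R_\emptyset$ be the matrix $R$ for $\Phi=2$, and define
$$\eta^\top R_S\eta=\eta^\top R_\emptyset\eta+\tau\sum_{\omega\in S}|\eta[\omega]|^2 .$$

### D.1 Realization by a bounded spectrum

We show that each $R_S$ equals $R$ for a spectrum with $1\le\Phi\le C\tau^{3/2}$.

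Let $\nu$ put mass $\tau/(2n|F^\circ(e^{i\omega})|^2)$ at each $\omega\in\pm S$. Let $\mathcal K$ be the de la Vallée Poussin kernel of degree less than $4n$ whose Fourier coefficients equal one up to order $2n$. Let $\mathcal J$ be the Jackson kernel of order $n_1=\lceil C_1n\sqrt\tau\rceil$. Both are even trigonometric polynomials of mean one. On $[-\pi,\pi]$,
$$|\mathcal K(\omega)|\le\frac{Cn}{(1+n|\omega|)^2},\qquad0\le\mathcal J(\omega)\le\frac{Cn_1}{(1+n_1|\omega|)^4}.$$

The atoms of $\nu$ are at least $1/n$ apart. Hence $|\mathcal K*\nu|\le C\tau$ and $0\le\mathcal J*\nu\le CC_1\tau^{3/2}$. By Bernstein's inequality, $|(\mathcal K*\nu)''|\le Cn^2\tau$. Since $\mathcal J$ is even and has second moment $O(n_1^{-2})$,
$$|\mathcal K*\nu-\mathcal J*\mathcal K*\nu|\le C/C_1^2 .$$
For a large enough constant $C_1$, the trigonometric polynomial
$$\Phi_S=2+|F^\circ|^2\,\big[(\mathcal J+\mathcal K-\mathcal J*\mathcal K)*\nu\big]$$
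therefore lies between $1$ and $C\tau^{3/2}$. By the Fejér-Riesz theorem, it is the spectrum of a minimum phase FIR filter of order $O(n\sqrt\tau)$.

The kernel $\mathcal J+\mathcal K-\mathcal J*\mathcal K$ reproduces trigonometric polynomials of degree up to $2n$, and $|F^\circ J\eta|^2$ is such a polynomial. Thus
$$\frac1{2\pi}\int|J\eta|^2\Phi_S\,d\omega=2\|J\eta\|^2+\tau\sum_{\omega\in S}|\eta[\omega]|^2 .$$
By (C.1), the matrix $R$ of $\Phi_S$ is exactly $R_S$.

### D.2 The error in an empty cell

**Lemma D.1.** Let $S$ have no point in $I_j$, and let $Z\sim\mathcal N(0,R_S^{-1})$. For distinct $\omega,\omega'\in I_j$, put $\sigma=n(\omega'-\omega)$. The vector
$$\big(Z[\omega],\ (Z[\omega']-Z[\omega])/\sigma\big)\in\mathbb R^4$$
has covariance at least $cI$.

*Proof.* Take a real unit linear functional of this vector. On vectors $\eta=(0,b)$ it has the form $g^\top b$, where
$$g_k=n^{-1/2}\operatorname{Re}\big(\alpha(k/n)e^{-ik\omega}\big),\qquad\alpha(t)=c_1+c_2\frac{e^{-i\sigma t}-1}\sigma,$$
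and $|c_1|^2+|c_2|^2=1$. The function $\alpha$ has uniformly bounded modulus and variation on $[0,1]$. By compactness in $\sigma\in[-1,1]$, including the limit $\sigma=0$,
$$\|g\|^2=\tfrac12\int_0^1|\alpha|^2dt+O(1/n)\ge c .$$

For $\vartheta\in\pm S$, let $v_\vartheta=n^{-1/2}(e^{ik\vartheta})_{k=1}^n$. Summation by parts gives
$$|g^\top v_\vartheta|\le\frac C{n\operatorname{dist}(\vartheta,\pm\omega)},\qquad\text{so}\qquad\sum_\vartheta|g^\top v_\vartheta|^2\le\frac C{D_0^2}.$$
For frequencies separated by at least $\delta$, the Montgomery-Vaughan inequality [20] states that
$$\Big\|\sum_\vartheta c_\vartheta v_\vartheta\Big\|^2\ge\Big(1-\frac{2\pi}{n\delta}\Big)\sum_\vartheta|c_\vartheta|^2 .$$
For large $D_0$, the Gram matrix of the $v_\vartheta$ is thus at least $I/2$. So the component $b$ of $g$ orthogonal to all $v_\vartheta$ has $\|b\|^2\ge c/2$. It is real, because their span is closed under conjugation.

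For $\eta=(0,b)$, we have $\eta^\top R_S\eta=2\|b\|^2$, and the functional equals $\|b\|^2$. By Cauchy-Schwarz, its variance is at least $\|b\|^2/2$. ∎

### D.3 A mixture with bounded information

Let $\operatorname{av}$ denote the average over a cell. Define a probability density on $\mathbb R^{2n}$ by
$$f(z)\propto e^{-z^\top R_\emptyset z/2}\prod_j\big(1+\mu g_j(z)\big),\qquad g_j(z)=\operatorname*{av}_{\omega\in I_j}e^{-\tau|z[\omega]|^2/2}.$$
Expanding the product shows that $f$ is a mixture of the laws $\mathcal N(0,R_S^{-1})$. We take the mixing law as the prior on $S$.

Let $\partial$ denote differentiation along the first column $v$ of $\Psi$. Note that $|v[\omega]|\le C/\sqrt n$. Let $\mathrm E_{-j}$ denote expectation under the normalized density with the $j$th factor removed. That density is a mixture of laws covered by Lemma D.1. Since $1+\mu g_j\ge1$, the Fisher information of $f$ in the direction $v$ satisfies
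$$\mathcal I=-\mathrm E\,\partial^2\log f\le v^\top R_\emptyset v+\sum_j\Big(\mu^2\,\mathrm E_{-j}(\partial g_j)^2+\mu\,|\mathrm E_{-j}\partial^2g_j|\Big).\tag{D.1}$$

Consider one Gaussian component. If $Z[\omega]\in\mathbb R^2$ has covariance $\Sigma_\omega\succeq cI$, then
$$\mathrm E\,e^{-\tau|Z[\omega]+tv[\omega]|^2/2}=\det(I+\tau\Sigma_\omega)^{-1/2}\exp\Big(-\frac{t^2}2\,v[\omega]^\top(\Sigma_\omega+I/\tau)^{-1}v[\omega]\Big).$$
Differentiating twice at $t=0$ gives $|\mathrm E_{-j}\partial^2g_j|\le C/(n\tau)$.

For the first derivative, we have the pointwise bound
$$|\partial g_j|\le C\sqrt{\tau/n}\ \operatorname*{av}_{\omega\in I_j}e^{-\tau|z[\omega]|^2/4}.$$
Also $|z[\omega]|^2+|z[\omega']|^2\ge\frac13(|z[\omega]|^2+|z[\omega']-z[\omega]|^2)$. Lemma D.1 and the Gaussian determinant formula then give
$$\mathrm E_{-j}(\partial g_j)^2\le\frac{C\tau}n\int_{-1}^1\frac{d\sigma}{(1+c\tau)(1+c\tau\sigma^2)}\le\frac C{n\sqrt\tau}.$$
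There are at most $n$ cells, so (D.1) yields
$$\mathcal I\le C\big(1+\mu^2\tau^{-1/2}+\mu/\tau\big)\le C .\tag{D.2}$$

### D.4 Summing up

The information in the full experiment is much larger than (D.2). Given the other cells, the prior odds that $I_j$ is occupied equal $\mu\,\mathrm Eg_j(Z)$, computed with $I_j$ empty. Since $R_S\succeq cI$, we have $\mathrm E|Z[\omega]|^2\le C$. The odds are therefore at least $\mu/(1+C\tau)$.

So the occupation indicators dominate independent Bernoulli variables of mean $c\mu/\tau$. By the law of large numbers, with prior probability tending to one,
$$M\succeq\frac\tau n\sum_{\omega\in S}\operatorname{Re}\psi(e^{i\omega})\psi(e^{i\omega})^*-o(1)I\succeq c\mu I .\tag{D.3}$$
The last step uses $\int_{\pi/3}^{2\pi/3}\operatorname{Re}\psi\psi^*d\omega\succ0$, which holds because the entries of $\psi$ are linearly independent rational functions.

Now consider two plants: $\theta_\circ$, and $\theta_\circ$ with its first entry increased by $t/\sqrt N$. For both, draw the input spectrum $\Phi_S$ from the prior. By Lemma A.3 and the linearization in C.3, the two laws of $\sqrt N(\hat\eta-\eta^n(\theta_\circ))$ are within $o(1)$ in total variation of $f$ and $f(\cdot-tv)$.

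These two densities are at distance at most $t\sqrt{\mathcal I}/2$. By (D.2), this is at most $1/4$ for a constant $t>0$ independent of $\tau$. Hence, under one of the two plants, any function $\tilde\theta$ of $\hat\eta$ satisfies
$$\sqrt N\,\|\tilde\theta-\theta\|\ge t/2$$
with probability at least $3/8-o(1)$.

The matrices $M$ of the two plants differ by $o(1)$. By (D.3), the loss is therefore at least $c\mu$ with probability at least $1/4$, for all large $N$.

Finally, choose $\tau=(\kappa/C)^{2/3}$, with $C$ as in D.1. Then every $\Phi_S$ lies between $1$ and $\kappa$, and $\mu=(\kappa/C)^{1/6}$. ∎
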